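# Lower Bounds on First-Order Convergence to ε-Equilibrium in Poker Endgames with Large Decks

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterated smoothing algorithm of Gilpin, Peña, and Sandholm solves

$$\min_{x\in Q_1}\max_{y\in Q_2}x^{\mathrm T}Ay$$

at a linear rate governed by a condition measure $\delta(A)$. We study the limits of this guarantee in poker, the application that motivated it. Our games are Texas hold'em river endgames with prescribed ranges and an arbitrary number of ranks.

We construct endgames with $N$ hands and a single bet in which $\delta(A)=2^{-\Theta(N)}$ for all hand weights in $[1/2,1]$. If one hand has a suitable polynomially small weight, the algorithm needs $\Omega(\epsilon^{-1}\ln^{-3/2}(1/\epsilon))$ iterations from the uniform start, with only $N=\mathcal O(\ln(1/\epsilon))$ hands. For deterministic first-order methods that treat all hands alike, we show that the optimal number of matrix-vector products for one pot-size bet is $\Theta(\epsilon^{-1/2})$, in the worst case over decks and ranges. The upper bound holds for every fixed betting tree. Finally, every integer system of linear inequalities over a cube reduces to a one-bet endgame of linear size.

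## 1 Introduction

Gilpin, Peña, and Sandholm [6] showed that restarting Nesterov's smoothing method [17] improves its iteration bound from $\mathcal O(1/\epsilon)$ to $\mathcal O(\ln(1/\epsilon))$. The new bound is proportional to $1/\delta(A)$, where $\delta(A)$ measures how fast the duality gap grows away from the equilibria. Their work was motivated by Texas hold'em, and it closes by raising the question of lower bounds on $\delta(A)$ for particular classes of games and for random games. Kroer et al. [14] later pointed to the lack of a quantitative estimate for sequential games.

We show that no polynomial estimate holds for hold'em once the number of ranks can grow. This is true even in the textbook situation in which one player holds either a sure winner or a sure loser and may bet once [3]. The cause is *card removal*: the two players cannot hold the same card. We prove lower bounds at three levels of generality.

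1. **Iterated smoothing.** On every game, the condition number in [6] gives the worst-case cost of reducing the gap by a factor of four, up to constants (Proposition 2). On an explicit family of endgames, this number is exponential throughout a box of weights and bet sizes. With one rare hand, the algorithm is exponentially slow from the uniform start (Theorem 3).

2. **Anonymous methods.** These deterministic methods apply the same rule to every hand. They include counterfactual regret minimization (CFR) [20] from the uniform start. With one pot-size bet, they need $\Omega(\epsilon^{-1/2})$ matrix-vector products in the worst case. One such method attains this bound on all river endgames with a fixed betting tree (Theorem 7). This upper bound counts products only.

3. **All algorithms.** Solving one-bet endgames to high accuracy is as hard as solving sparse linear programs with bounded variables (Theorem 9).

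The ranges in our lower bounds are designed for the purpose. We make no claim about typical ranges in a 52-card deck.

## 2 First-Order Methods

Lower bounds for bilinear saddle-point problems were proved by Ouyang and Xu [18] and, in the setting of restarts, by Hinder and Lubin [9]. For matrix games with bounded entries, the optimal number of products is $\tilde\Theta(\epsilon^{-2/3})$ [12, 13, 19]. These lower bounds choose the payoff matrix freely. In poker the rules fix the payoffs, so they do not apply directly.

Anagnostides and Sandholm [1] proved that Gaussian perturbation of all entries of a matrix game makes its error bound polynomial with high probability. Theorem 3 shows that perturbing the weights and the bet size of a poker endgame need not have this effect.

### 2.1 The Iterated Smoothing Scheme

Let $Q=Q_1\times Q_2$ be the product of the players' simplices or sequence-form polytopes. For $z=(x,y)$ put

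$$f(x)=\max_{y'\in Q_2}x^{\mathrm T}Ay',\qquad \phi(y)=\min_{x'\in Q_1}x'^{\mathrm T}Ay,\qquad F(z)=f(x)-\phi(y).$$

An $\epsilon$-equilibrium is a point of $Q$ with $F\le\epsilon$. Let $\mathsf{dist}(z)$ be the Euclidean distance to the set of equilibria. Then $\delta(A)$ is the largest $\delta$ such that $F\ge\delta\cdot\mathsf{dist}$ on $Q$.

Fix any center $z^c\in Q$, and let $D=\max_{z\in Q}\frac12\|z-z^c\|^2$. The function

$$F_\mu(z)=\max_{z'\in Q}\left\{x^{\mathrm T}Ay'-x'^{\mathrm T}Ay-\tfrac\mu2\|z'-z^c\|^2\right\}$$

is convex and satisfies $F-\mu D\le F_\mu\le F$. Its gradient is Lipschitz with constant $L=\|A\|^2/\mu$, and the $x$-part of the gradient is $Ay'$ for some $y'\in Q_2$ [17, Theorem 1].

Let $\Pi$ be the projection onto $Q$. A call to **smoothing** with start $z_0$ and target $\epsilon'$ sets $\mu=\epsilon'/(2D)$ and $w_0=z_0$, and iterates

$$\bar z_k=\frac{2w_k+kz_k}{k+2},\qquad z_{k+1}=\Pi\Big(\bar z_k-\frac{\nabla F_\mu(\bar z_k)}L\Big),\qquad w_{k+1}=\Pi\Big(z_0-\sum_{i=0}^k\frac{i+1}{2L}\nabla F_\mu(\bar z_i)\Big)$$

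until $F(z_{k+1})<\epsilon'$.

Algorithm **iterated** [6] has a parameter $\gamma>1$ and a start $z^0$. It makes calls with targets $F(z^0)/\gamma^i$ for $i=1,2,\dots$, each from the previous output, until an output has $F<\epsilon$. Thus every call has $F(z_0)\le\gamma\epsilon'$. For fixed $\gamma$, a call takes $\mathcal O(\sqrt D\|A\|/\delta(A))$ iterations, and the whole run takes $\mathcal O(D\|A\|/\epsilon)$ [6, Theorem 2 and Proposition 3].

For $k\ge1$ let $a_k=k(k+1)/4$. The point $w_k$ minimizes over $Q$ the function

$$\psi_k(z)=\frac L2\|z-z_0\|^2+\sum_{i<k}\frac{i+1}2\left[F_\mu(\bar z_i)+\nabla F_\mu(\bar z_i)^{\mathrm T}(z-\bar z_i)\right].$$

Nesterov [17, Theorem 2] proves that $a_kF_\mu(z_k)\le\psi_k(w_k)$. Since $F_\mu$ is convex and $\psi_k$ is $L$-strongly convex,

$$a_k\big(F_\mu(z_k)-F_\mu(z)\big)+\frac L2\|z-w_k\|^2\le\frac L2\|z-z_0\|^2\quad\text{for all }z\in Q.\tag{1}$$

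### 2.2 A Converse for Every Game

Once the gap is small, the algorithm can only move slowly.

**Lemma 1** *Consider a call with target $\epsilon'$ made by* **iterated**.

*(a) For every $k$,*
$$\|z_k-z_0\|\le \frac{k\,\epsilon'\sqrt{\gamma+1/2}}{\sqrt D\,\|A\|}.$$

*(b) Suppose that $Q$ has a two-point simplex as a factor, and that both corresponding entries of $\nabla F_\mu$ are always at most $g$ in absolute value. Then each coordinate of $z_k-z_0$ in that factor is at most $k^2g/L$ in absolute value.*

PROOF. (a) Let $\rho^2=(\gamma+1/2)\epsilon'/L$. Then $F_\mu(z_0)-F_\mu(z)\le L\rho^2$ on $Q$. Taking $z=z_0$ in (1) gives $\|w_k-z_0\|\le k\rho$.

The map $\Phi(z)=\Pi(z-\nabla F_\mu(z)/L)$ is nonexpansive. It decreases $F_\mu$ by at least $\frac L2\|\Phi(z)-z\|^2$, so $\|\Phi(z_0)-z_0\|\le\sqrt2\rho$. Hence
$$\|z_{k+1}-z_0\|\le\|\bar z_k-z_0\|+\sqrt2\rho.$$
Induction gives $\|z_k-z_0\|\le\sqrt2k\rho$, which is the claim.

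(b) In that factor, each coordinate of $w_k-z_0$ is bounded by $a_kg/L\le k^2g/L$. Each coordinate of $z_{k+1}-\bar z_k$ is bounded by $g/L$. The claim follows by induction. □

**Proposition 2** *For every game with $F\not\equiv0$, there is a start $z^0$ from which* **iterated** *needs at least $\sqrt D\|A\|/(5\delta(A))$ iterations to reach $\epsilon=F(z^0)/4$.*

PROOF. Choose $z^0$ with $0<F(z^0)\le2\delta(A)\,\mathsf{dist}(z^0)$. The output is within $F(z^0)/(4\delta(A))$ of an equilibrium, so it is at least that far from $z^0$. All targets are at most $F(z^0)/\gamma$. Sum Lemma 1(a) over the calls, and use $\gamma/\sqrt{\gamma+1/2}\ge4/5$. □

## 3 Iterated Smoothing for Poker Endgames

We use the standard model of a *river endgame* [5], with four suits and any number of ranks. Five board cards are public. Each player has a *range* of two-card hands, with positive weights $p_e$ for player 1 and $q_h$ for player 2. A pair of disjoint hands is dealt with probability $\pi_{eh}=p_eq_h/Z$, where $Z$ is the normalizing constant. Hands that share a card are said to *meet*, and are never dealt together. Play follows a finite betting tree that ends in folds and showdowns. The matrix $A$ is the sequence-form payoff to player 2.

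In a *one-bet endgame*, each player has one chip in the pot. Player 2 checks, which leads to a showdown, or bets $b$. Player 1 then folds or calls. We write $x_e$ for the probability of calling and $y_h$ for that of betting. Apart from constant coordinates, $Q$ is a product of one two-point simplex per hand.

Our examples use ranks $1,\dots,r$ as *low* ranks. The board has ranks $r+5,r+10,\dots,r+25$, with no three cards of one suit. No straight or flush is then possible. We use three kinds of hands.

- A *catcher* consists of two low cards of equal rank.
- An *air* hand consists of two low cards of different ranks.
- A *value* hand consists of a low card and one of the three remaining cards of the top board rank.

Player 1 holds catchers, and player 2 holds air and value hands. Under the usual ranking, value hands beat catchers and catchers beat air.

Put
$$\theta=\frac2{2+b},\qquad s_e=p_e\Big(\frac{x_e}\theta-1\Big),\qquad S=\sum_es_e,\qquad s(h)=\sum_{e\text{ meets }h}s_e.$$
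Against $e$, betting instead of checking gains $bx_e$ with a value hand and $2-(2+b)x_e$ with air. Therefore

$$\frac Z2\,x^{\mathrm T}Ay=\text{const}+(1-\theta)\sum_{h\text{ value}}q_hy_h\sum_{e\cap h=\emptyset}(p_e+s_e)-\sum_{h\text{ air}}q_hy_h\big(S-s(h)\big).\tag{2}$$

### 3.1 The Condition Measure $\delta(A)$

Fix $n\ge2$. Label $2n+2$ low ranks by pairs $(\sigma,k)$, where $\sigma=\pm1$ and $0\le k\le n$. The endgame $\Gamma_n$ has the following $N=8n+2$ hands.

- Each rank $(\sigma,k)$ with $k\ge1$ carries the two catchers $\{\heartsuit,\spadesuit\}$ and $\{\heartsuit,\diamondsuit\}$.
- For each catcher $e$ of rank $(\sigma,k)$, an air hand $h(e)$ consists of the non-heart card of $e$ and the heart of rank $(\sigma,k-1)$.
- One more air hand $h_0$ consists of the hearts of ranks $(1,n)$ and $(-1,n)$.
- There is one value hand $\nu$, which meets no catcher.

Fix a catcher $e^*$ of rank $(1,n)$.

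**Theorem 3** *There is $c>0$, depending only on $\gamma$, with the following property. In $\Gamma_n$, let $b\in[1,4]$, let $p_{e^*}=\eta\in(0,1]$, and let all other weights lie in $[1/2,1]$. Then $n^2\le Z\le20n^2$. Put $\xi=64\eta2^{-n}/Z$.*

*(i) The unique optimal calling strategy is $x_e\equiv\theta$, and*
$$c\,n^{-3/2}\xi\le\delta(A)\le\xi,\qquad \sqrt D\,\|A\|\ge c\,n^{-1/2}.$$

*(ii) Suppose that $\eta\le cn^{-6}$ and $\epsilon\le c\xi/n$. From every start with $|x_{e^*}-\theta|\ge1/10$, Algorithm* **iterated** *performs at least $c\sqrt D\|A\|/\xi$ iterations.*

PROOF. See Section 3.2. □

The strategy $x_e\equiv\theta$ is the familiar solution of the game without card removal [3]. Card removal leaves it optimal, but makes the gap almost flat in one direction. Since (i) holds throughout a box, the expected value of $\delta(A)$ is exponentially small under every distribution of weights and bet sizes on that box.

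Part (ii) shows that the $\mathcal O(1/\epsilon)$ bound of [6] is tight on poker, up to logarithms.

**Corollary 4** *Fix $\gamma>1$. For every sufficiently small $\epsilon$, there is a one-bet endgame with $\mathcal O(\ln(1/\epsilon))$ hands on which* **iterated**, *started from the uniform strategies, needs $\Omega(\epsilon^{-1}\ln^{-3/2}(1/\epsilon))$ iterations.*

PROOF. Take $b=1$, so that $\theta=2/3$. Take $\eta=cn^{-6}$ and all other weights equal to one. Choose the largest $n$ with $\epsilon\le c\xi/n$. Then $n=\Theta(\ln(1/\epsilon))$ and $\xi=\Theta(n\epsilon)$, and Theorem 3 applies. □

The proof of Theorem 3 rests on a doubling recurrence, a classical source of ill-conditioning. Here it is arranged so that all catchers are blocked equally, which makes the optimal calling strategy independent of the weights.

Let $G$ be the 0/1 matrix that records which air hands and catchers are disjoint, so that $(Gs)_h=S-s(h)$. Put $\lambda_{h_0}=2$ and $\lambda_{h(e)}=1$. For a catcher of rank $(\sigma,k)$ put $d_e=\sigma(-2)^{k-n}$. Thus $d_{e^*}=\|d\|_\infty=1$.

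**Lemma 5** *We have $G^{\mathrm T}\lambda=(4n-1)\mathbf 1$ and $\|Gd\|_1=2^{3-n}$. Every vector $s$ satisfies $\|s\|_\infty\le2^{n+1}\|Gs\|_1$. If $s_{e^*}=0$, then $\|s\|_\infty\le4\|Gs\|_1$.*

PROOF. The entries of $\lambda$ sum to $4n+2$, and those of the hands meeting any given catcher sum to $3$. This proves the first identity.

Let $t_{\sigma,k}$ be the sum of $s_e$ over the catchers of rank $(\sigma,k)$, with $t_{\sigma,0}=0$. For $e$ of that rank,
$$s(h(e))=s_e+t_{\sigma,k-1},\qquad s(h_0)=t_{1,n}+t_{-1,n}.\tag{3}$$
When $s=d$ we have $S=0$, and these quantities vanish except for the four with $k=1$. Each of those has absolute value $2^{1-n}$. This proves the second identity.

For general $s$, the first identity gives $(4n-1)|S|\le2\|Gs\|_1$. Hence
$$\varrho:=\sum_{h\text{ air}}|s(h)|\le\|Gs\|_1+(4n+1)|S|\le4\|Gs\|_1.$$
By (3), the two catchers $e,e'$ of rank $(\sigma,k)$ satisfy
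$$|s_e-s_{e'}|\le\varrho,\qquad |t_{\sigma,k}+2t_{\sigma,k-1}|\le\varrho.$$
Upward induction gives $|t_{\sigma,k}|\le(2^k-1)\varrho$, so $|s_e|\le2^{k-1}\varrho$.

Now suppose $s_{e^*}=0$, and let $e'$ be the other catcher of its rank. Then $t_{1,n}=s(h(e'))-s(h(e^*))$ and $t_{-1,n}=s(h_0)-t_{1,n}$. Both are at most $\varrho$ in absolute value. Downward induction gives $|t_{\sigma,k}|\le\varrho$ for all $k$, so $\|s\|_\infty\le\varrho$. □

### 3.2 Proof of Theorem 3

Implied constants depend only on $\gamma$.

Each of the $4n-1$ catchers other than $e^*$ is disjoint from at least $4n-1$ opposing hands. Hence $n^2\le Z\le4n(4n+2)\le20n^2$. The fold–bet submatrix of $A$ has size $4n\times(4n+2)$ and its entries sum to one, so $\|A\|\ge1/(4n+1)$. Each hand contributes at least $1/4$ to $D$. Thus $\sqrt D\|A\|=\Omega(n^{-1/2})$.

**The gap.** Put
$$\beta=\frac{(1-\theta)q_\nu}{4n-1},\qquad u_h=q_hy_h-\beta\lambda_h\quad(h\text{ air}),\qquad\tau=1-y_\nu,\qquad P=\sum_ep_e.$$
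Since $\theta\in[1/3,2/3]$, we have $1/(24n)\le\beta\le2/21$. The range of $u_h$ therefore contains $[-\beta,\beta]$ and lies in $[-1,1]$. The range of $s_e$ contains $[-p_e/2,p_e/2]$ and lies in $[-p_e,2p_e]$.

By (2) and Lemma 5, there is a constant $v$ such that
$$x^{\mathrm T}Ay=v-\frac2Z\left[\tau(1-\theta)q_\nu(P+S)+u^{\mathrm T}Gs\right].$$
Here $P+S\ge0$ and $P\ge n$. The point $s=0$, $u=0$, $\tau=0$ is an equilibrium, and $v$ is the value.

Test $x$ against the responses with $u_h=\pm\beta$ and $\tau=0$. Test $y$ against $s_e=\pm p_e/2$ and against $s=0$. This gives
$$\|Gs\|_1\le12nZF(z),\qquad\sum_ep_e|(G^{\mathrm T}u)_e|\le ZF(z),\qquad\tau\le60nF(z).\tag{4}$$
Conversely, if $\tau=0$ then
$$F(z)\le\frac2Z\Big(\|Gs\|_1+2\sum_ep_e|(G^{\mathrm T}u)_e|\Big).\tag{5}$$

**Repairing a betting strategy.** Let $J$ be a set of catchers. Suppose that $\|s\|_\infty\le M\|Gs\|_1$ for all $s$ supported on $J$. Given $y$, put $\zeta=M\sum_{e\in J}|(G^{\mathrm T}u)_e|$.

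On the subspace of vectors $Gs$ with $s$ supported on $J$, the functional $Gs\mapsto u^{\mathrm T}Gs$ has norm at most $\zeta$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, it is represented by a vector $u'$ with $\|u'\|_\infty\le\zeta$. Put
$$\hat u=\frac{\beta}{\beta+\zeta}(u-u').$$
If $\zeta=0$ then $\hat u=u$. Otherwise $\hat u$ is a convex combination of $u$ and $-\beta u'/\zeta$. In either case it is feasible, and $\|\hat u-u\|_\infty\le2\zeta/\beta$. Setting $\hat\tau=0$ gives a strategy $\hat y$ with
$$(G^{\mathrm T}\hat u)_e=0\ \text{ for }e\in J,\qquad\|\hat y-y\|_\infty\le96n\zeta+\tau.\tag{6}$$

**Proof of (i).** Every weight is at least $\eta/2$. Lemma 5 and (4) therefore give
$$|x_e-\theta|=\mathcal O(n)\,F(z)/\xi\quad\text{for all }e.\tag{7}$$
In particular, the optimal calling strategy is unique.

Apply (6) with $J$ the set of all catchers and $M=2^{n+1}$. By (4), $\zeta=\mathcal O(F(z)/\xi)$. By (5), $\hat y$ is optimal. Since $\xi\le4$, we obtain $\mathsf{dist}(z)=\mathcal O(n^{3/2})F(z)/\xi$. This is the lower bound on $\delta(A)$.

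For the upper bound take $s=\eta d/4$, $u=0$, and $\tau=0$. Then $F(z)\le\xi/16$ by (5), while $\mathsf{dist}(z)\ge|x_{e^*}-\theta|\ge1/12$.

**Proof of (ii).** We first show that the game behaves as if it were well conditioned down to accuracy $\xi$. Assume $\eta\le1/8$. We claim that for every $z\in Q$ there is $\hat z\in Q$ with
$$F(\hat z)\le\xi,\qquad\|\hat z-z\|=\mathcal O(n^{7/2})\,(F(z)+\xi).\tag{8}$$

Take $\hat s=s_{e^*}d$. This leaves $x_{e^*}$ unchanged, and it is feasible because $|s_{e^*}|\le2\eta\le1/4$. By Lemma 5 and (4),
$$\|s-\hat s\|_\infty\le4\|G(s-\hat s)\|_1=\mathcal O(n^3)(F(z)+\xi).$$
Take $\hat y$ from (6), with $J$ the set of catchers other than $e^*$ and $M=4$. Then $\|\hat y-y\|_\infty=\mathcal O(n^3)F(z)$. The only entry of $G^{\mathrm T}\hat u$ that can be nonzero satisfies
$$|(G^{\mathrm T}\hat u)_{e^*}|=|\hat u^{\mathrm T}Gd|\le2^{3-n}.$$
Now (5) gives $F(\hat z)\le(2/Z)\cdot4\eta\,2^{3-n}=\xi$, which proves (8).

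Say that a call to **smoothing** is *early* if its target satisfies $\epsilon'\ge4\xi$, and *late* otherwise. Apply (8) to the start $z_0$ of an early call. Then $R:=\|\hat z-z_0\|=\mathcal O(n^{7/2})\epsilon'$, and (1) gives
$$F(z_k)\le\frac{\epsilon'}2+\xi+\frac{2LR^2}{k(k+1)}.$$
The call therefore stops at some $k\le1+\sqrt{8LR^2/\epsilon'}$. Since $1/L=\epsilon'/(2D\|A\|^2)=\mathcal O(n)\epsilon'$,
$$\frac{k^2}L\le\frac2L+\frac{16R^2}{\epsilon'}=\mathcal O(n^7)\epsilon'.$$

The hand $e^*$ is dealt with probability $\mathcal O(\eta/n)$, so its two gradient entries are $\mathcal O(\eta/n)$. By Lemma 1(b), the call changes $x_{e^*}$ by $\mathcal O(\eta n^6)\epsilon'$. The targets sum to at most $F(z^0)/(\gamma-1)\le10/(\gamma-1)$. For small $c$, all early calls together therefore change $x_{e^*}$ by at most $1/30$.

By (7), and again for small $c$, the final output has $|x_{e^*}-\theta|\le1/30$. The late calls must thus change $x_{e^*}$ by at least $1/30$. Their targets are below $4\xi$. By Lemma 1(a), they contain at least
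$$\frac{\sqrt D\,\|A\|}{120\,\xi\sqrt{\gamma+1/2}}$$
iterations. □

## 4 Other Methods for Poker Endgames

### 4.1 Linear Equations from Card Removal

The lower bounds in this section use a pot-size bet $b=2$ and unit weights. Then $s_e=2x_e-1\in[-1,1]$. For a low card $\kappa$, let $s(\kappa)$ be the sum of $s_e$ over the catchers that contain $\kappa$. A *dummy* is an air hand made of two otherwise unused cards.

A *link* between low cards $\kappa,\kappa'$ of different ranks adds four hands to player 2's range:

- the air hand $\{\kappa,\kappa'\}$;
- a value hand containing $\kappa$;
- a value hand containing $\kappa'$;
- a dummy.

The *residual* of the link is $r=s(\kappa)+s(\kappa')$. An *anchor* at a catcher $e_0$ adds a dummy and a value hand that meets only $e_0$. Each card will be used in at most three links or anchors, so the value hands can be chosen distinct.

**Lemma 6** *Suppose that player 2's range consists of links and one anchor at $e_0$. Put $v_0=f(\frac12\mathbf 1)-1/Z$. Then*
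$$Z\big(f(x)-v_0\big)\ \ge\ 1-s_{e_0}+\sum_{\text{links}}|r|,$$
*with equality when $S=0$.*

PROOF. Betting with a value hand is always a best response. So (2) gives
$$Zf(x)=\text{const}+\sum_{h\text{ value}}(S-s(h))+2\sum_{h\text{ air}}(s(h)-S)_+.$$
A link contributes
$$2S-r+2(r-S)_++2(-S)_+=|r-S|+|S|\ge|r|.$$
The anchor contributes $|S|-s_{e_0}$. Evaluating at $s=0$ identifies the constant. □

A *path* is a sequence of catchers $\{\heartsuit,\spadesuit\}$, each alone in its rank, with links between consecutive hearts. When its residuals vanish, the numbers $s_e$ along it have equal size and alternating signs.

### 4.2 Anonymous Methods

An *anonymous method* keeps a state for each hand. The initial state depends only on the hand's owner and on its probability of being dealt. A round has three steps.

1. A coordinator, who may know the entire game and all states, broadcasts a message.
2. Each hand computes its block of a query $(x,y)$ from its state and the message. The coordinator sets the empty-sequence entries.
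3. Each hand updates its state using the message and its own block of $(Ay,A^{\mathrm T}x)$.

At the end, each hand computes its strategy from its state and a final message. All hands of a player follow the same deterministic rules.

With uniform starts and centers, CFR, mirror prox, and **iterated** are anonymous, and use a constant number of rounds per iteration. Any global rule for step sizes, averaging, discounting, or restarts preserves anonymity.

**Theorem 7** *(i) For every $T$, there is a one-bet endgame with $b=2$, unit weights, and $10T+18$ hands on which every anonymous method with $T$ rounds outputs a point with*
$$F\ge\frac1{16(T+2)^2}.$$

*(ii) Fix a betting tree with its bet sizes, and let $\epsilon\in(0,1]$. An anonymous method finds an $\epsilon$-equilibrium of every river endgame with that tree in $\mathcal O(\epsilon^{-1/2})$ rounds. The constant does not depend on the deck, board, ranges, or weights. The method accesses the deal and the payoffs only through the products and the hands' marginal probabilities.*

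PROOF. Part (i) is a locality argument of the kind used for anonymous networks [2]. Take a path $e_0,\dots,e_\ell$ with $\ell=2T+3$, anchored at $e_0$. The choice $s_{e_j}=(-1)^j$ has $S=0$, so the value is $v_0$ by Lemma 6.

Give position $j$ to $e_j$ and to the value hands of links that meet it. Give position $j-\frac12$ to the air hand joining $e_{j-1}$ and $e_j$. We claim that after $t$ rounds, hands of the same kind with positions in $I_t=[t+1,\ell-t-1]$ have the same state.

For $t=0$, such hands have equal probabilities. For the inductive step, consider a hand's block of the product. It is a sum over all opposing hands, which depends only on the hand's kind, minus the terms of the hands that it meets. A hand in $I_{t+1}$ meets only hands in $I_t$, and the number of each kind that it meets is determined by its own kind. This proves the claim.

In the output, therefore, $s_{e_{T+1}}=s_{e_{T+2}}$. Writing $r_j=s_{e_{j-1}}+s_{e_j}$, we have $r_{T+2}=2s_{e_{T+1}}$, and so
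$$s_{e_0}\le|s_{e_{T+1}}|+\sum_{j=1}^{T+1}|r_j|\le\sum_{j=1}^{T+2}|r_j|.$$
Lemma 6 gives $F\ge1/Z$. Finally, $Z\le(\ell+1)(4\ell+2)\le16(T+2)^2$.

Part (ii) is proved in Section 4.3. □

### 4.3 Proof of Theorem 7(ii)

Let $\pi_e$ and $\pi_h$ be the marginals of the deal, and discard hands of probability zero. Let $W_{eh}\in\{-1,0,1\}$ be the result of a showdown. Write $\sigma_j$ for the $j$-th singular value and $\|\cdot\|_*$ for the nuclear norm.

We use the classical weak-type bound for triangular truncation [7]: there is an absolute constant $C_0$ such that the strictly upper triangular part of any square matrix $X$ has $\sigma_j\le C_0\|X\|_*/j$ for all $j$.

**Lemma 8** *In every river endgame, the matrix $B_{eh}=\pi_{eh}/\sqrt{\pi_e\pi_h}$ has $\|B\|_*\le16$. Both $B$ and the entrywise product $B\circ W$ have $\sigma_j=\mathcal O(1/j)$, with an absolute constant.*

PROOF. Let $Y$ be a uniformly random subset of the deck. The event that $e\subseteq Y$ and $h\cap Y=\emptyset$ has probability $1/16$ for disjoint hands, and zero otherwise. So $B$ is the expectation of the matrix
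$$\frac{16}Z\cdot\frac{p_e\mathbf 1[e\subseteq Y]}{\sqrt{\pi_e}}\cdot\frac{q_h\mathbf 1[h\cap Y=\emptyset]}{\sqrt{\pi_h}},$$
which has rank at most one.

Let $p_Y$ and $q_Y$ be the total weights selected by the two indicators, and suppose both are positive. The selected hands satisfy $\pi_e\ge p_eq_Y/Z$ and $\pi_h\ge q_hp_Y/Z$. The displayed matrix thus has nuclear norm at most
$$\frac{16}Z\sqrt{\frac{Zp_Y}{q_Y}}\sqrt{\frac{Zq_Y}{p_Y}}=16.$$
Hence $\|B\|_*\le16$ and $\sigma_j(B)\le16/j$.

Now list both players' hands by increasing strength, placing player 2's first among ties. Pad $B$ with zeros to a square matrix indexed by this list. Its strictly upper triangular part keeps exactly the entries where $e$ loses. Listing by decreasing strength, with the same rule for ties, keeps those where $e$ wins. So $B\circ W$ is a difference of two truncations, and the claim follows from
$$\sigma_{i+j-1}(X+X')\le\sigma_i(X)+\sigma_j(X').\tag{9}$$
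□

The algorithm is a variant of the model-updating version of mirror prox [16] due to Karmarkar, O'Carroll, and Sidford [11, Theorem 1.5]. Their bounds use Schatten norms, which would lose a logarithm here. We count model updates by a determinant instead, as in superlinear bounds for Krylov methods [15].

Drop the constant empty-sequence coordinates. Use the inner product $\langle z,z'\rangle=\sum_a\pi_az_a^{\mathrm T}z'_a$, where $a$ runs over both players' hands. The diameter $R$ of $Q$ is then bounded in terms of the betting tree. The projection $\Pi$ acts on each hand separately.

Let $g(z)$ be $(Ay,-A^{\mathrm T}x)$ with the block of each hand $a$ divided by $\pi_a$. For $z,z'\in Q$,
$$\langle g(z),z-z'\rangle=x^{\mathrm T}Ay'-x'^{\mathrm T}Ay.\tag{10}$$
The map $g$ is affine, and its linear part $K$ is skew-adjoint. In orthonormal coordinates, each leaf of the betting tree contributes to $K$ at most a multiple of $B$ or $B\circ W$ and its negative transpose. By Lemma 8 and (9), $\sigma_j(K)\le C/j$, where $C$ depends only on the tree.

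Put $\alpha=\sqrt\epsilon$. The method keeps a point $z\in Q$, initially uniform, and a subspace $E$, initially zero. It stores an orthonormal basis of $E$ and the images of that basis under $K$. Let $O$ be the orthogonal projector onto $E^\perp$. Since $K$ is skew-adjoint, the stored vectors determine $K-OKO$.

**step**$(z,E)$

1. Compute $g(z)$. Find $z^+$ such that $z^+=\Pi(z-\tilde g/\alpha)$, where $\tilde g=g(z)+(K-OKO)(z^+-z)$.
2. Compute $g(z^+)$ and $\Delta=g(z^+)-\tilde g=OKO(z^+-z)$.
3. If $\|\Delta\|\le\alpha\|z^+-z\|$, *accept* $z^+$ and replace $z$ by $z^{++}=\Pi(z-g(z^+)/\alpha)$.
4. Otherwise, add to $E$ the unit vectors in the directions $O(z^+-z)$ and $\Delta$, and compute their images under $K$.

The point $z^+$ exists by Brouwer's theorem, and finding it needs no further products. So a step uses at most four rounds. Every stored vector arises from products, handwise projections, and linear combinations whose coefficients can be broadcast. The method is therefore anonymous.

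In an accepting step, the optimality conditions of the two projections and the test in line 3 give, for all $z'\in Q$,
$$\begin{aligned}
\langle g(z^+),z^{++}-z'\rangle&\le\tfrac\alpha2\left(\|z-z'\|^2-\|z^{++}-z'\|^2-\|z^{++}-z\|^2\right),\\
\langle\tilde g,z^+-z^{++}\rangle&\le\tfrac\alpha2\left(\|z^{++}-z\|^2-\|z^+-z^{++}\|^2-\|z^+-z\|^2\right),\\
\langle\Delta,z^+-z^{++}\rangle&\le\tfrac\alpha2\left(\|z^+-z\|^2+\|z^+-z^{++}\|^2\right).
\end{aligned}$$
Adding these,
$$\langle g(z^+),z^+-z'\rangle\le\tfrac\alpha2\left(\|z-z'\|^2-\|z^{++}-z'\|^2\right).$$
By (10), the average of the first $k$ accepted points has $F\le\alpha R^2/(2k)$. Thus $\mathcal O(\epsilon^{-1/2})$ accepting steps suffice.

Suppose that line 4 is executed $j$ times, and adds the unit vectors $m_i,m_i'$ the $i$-th time. These $2j$ vectors are orthonormal, since each pair lies in the current $E^\perp$ and $OKO$ is skew-adjoint. The failed test gives $\langle m_i',Km_i\rangle>\alpha$.

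The vector $Km_i$ lies in the enlarged subspace, so $\langle m_l',Km_i\rangle=0$ for $l>i$. The $j\times j$ compression $(\langle m'_l,Km_i\rangle)$ of $K$ is thus triangular. Taking its determinant gives
$$\alpha^j<\prod_{i=1}^j\sigma_i(K)\le\frac{C^j}{j!}\le\Big(\frac{3C}j\Big)^j.$$
Hence $j<3C/\alpha=\mathcal O(\epsilon^{-1/2})$. □

### 4.4 General Linear Programs

Our last result applies to all algorithms. It follows the pattern of the reductions from linear programming to two-commodity flow by Itai [10] and by Ding, Kyng, and Zhang [4].

Let $\mathcal P=\{\omega\in[-1,1]^k:M\omega\le m\}$, where $M$ and $m$ are integral and $M$ has no zero row. Let $\Lambda$ be $k$ plus the total binary length of the nonzero entries. Put $U_i=\|M_i\|_1+|m_i|$ and $U=\max_iU_i$.

**Theorem 9** *In $\mathcal O(\Lambda)$ word operations, one can construct a one-bet endgame with $b=2$, unit weights, and $\mathcal O(\Lambda)$ hands, together with catchers $e_1,\dots,e_k$ and a number $v_0$, such that the following hold.*

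*(i) The value is at least $v_0$, with equality exactly when $\mathcal P\ne\emptyset$. In that case the map $\omega_j=2x_{e_j}-1$ sends the optimal calling strategies onto $\mathcal P$.*

*(ii) For every calling strategy $x$, this vector $\omega$ satisfies $M\omega\le m+7UZ\,(f(x)-v_0)\mathbf 1$. Here $Z=\mathcal O(\Lambda^2)$.*

PROOF. For each $j=0,\dots,k$, create a path starting at $e_j$, and anchor $e_0$. The spades along these paths supply as many copies of $\pm1$ and $\pm\omega_j$ as are needed. A low card in no catcher supplies the constant $0$.

An *averaging gate* has input cards $\kappa,\kappa'$ and uses three new ranks $X,Y,V$. Ranks $X$ and $Y$ each carry the catchers $\{\heartsuit,\spadesuit\}$ and $\{\heartsuit,\diamondsuit\}$. Rank $V$ carries only $\{\heartsuit,\spadesuit\}$. Add the links
$$(\kappa,X\spadesuit),\quad(\kappa',X\diamondsuit),\quad(X\heartsuit,Y\heartsuit),\quad(V\spadesuit,Y\spadesuit),\quad(V\spadesuit,Y\diamondsuit),$$
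with residuals $r_1,\dots,r_5$. In ranks $X$ and $Y$ we have $s(\heartsuit)=s(\spadesuit)+s(\diamondsuit)$. Hence the output card $Y\spadesuit$ satisfies
$$s(Y\spadesuit)=\frac{s(\kappa)+s(\kappa')}2+\frac{r_3+r_4-r_1-r_2-r_5}2.\tag{11}$$
For inputs in $[-1,1]$, all five residuals can be made zero with every $s_e$ in $[-1,1]$.

For row $i$, use binary expansions to write $M_i\omega-m_i$ as a sum of terms $2^l(\pm\omega_j)$ and $2^l(\pm1)$. Represent each term by its own copy, placed at level $l$. Let $H=\lceil\log_2U_i\rceil$. For $l=0,\dots,H-1$, pair the cards at level $l$, adding a zero if their number is odd, and pass each pair's average to level $l+1$.

One card $o$ remains at level $H$, and its intended value is $2^{-H}(M_i\omega-m_i)$. The number of gates is at most the number of terms plus $H$. Next, average a copy of $1$ with a card of a new *slack* catcher, and link the output $o'$ to $o$.

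After treating all rows, double the number of catchers by adding spare ones in new ranks. The total size is $\mathcal O(\Lambda)$. Take $v_0$ from Lemma 6, which shows that $f\ge v_0$.

Suppose that $\omega\in\mathcal P$. Each $o$ has intended value in $[-1,0]$, and the slack catcher lets $s(o')$ take any value in $[0,1]$. So all residuals can vanish with $s_{e_0}=1$. The spare catchers can make $S=0$, and then $f(x)=v_0$.

Conversely, take any $x$ and put $\varrho=Z(f(x)-v_0)$. By Lemma 6, every copy is within $\varrho$ of its intended value. By (11),
$$|s(o)-2^{-H}(M_i\omega-m_i)|\le\tfrac32\varrho,\qquad s(o')\ge-\varrho.$$
The last link gives $s(o)+s(o')\le\varrho$. Hence $M_i\omega-m_i\le\frac72\cdot2^H\varrho\le7U\varrho$. This proves (ii), and its case $\varrho=0$ completes (i). □

Suppose that some algorithm solves one-bet endgames with $N$ hands in time $N^a\,\mathrm{polylog}(N/\epsilon)$, where $a\ge1$. By Theorem 9, every feasible system $\mathcal P$ can then be solved to additive error $\epsilon$ in time $\Lambda^a\,\mathrm{polylog}(\Lambda U/\epsilon)$. In particular, a poker method with polylogarithmically many iterations of nearly linear cost would solve all such systems in nearly linear time when $U$ is polynomially bounded.

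The standard encoding of circuit evaluation by linear inequalities [8] has bounded variables and rows of constant size. On these systems our construction runs in logarithmic space. Deciding whether the value of a one-bet endgame is at most a given number is therefore P-complete.

## 5 Conclusions

We showed that card removal alone can make the condition measure of [6] exponentially small, in a way that survives changes to the weights and the bet size. With one rare hand, restarting improves on the $1/\epsilon$ rate by at most logarithmic factors. Among anonymous methods, the best worst-case bound for one pot-size bet is $\Theta(\epsilon^{-1/2})$ products. Fast high-accuracy algorithms of any kind for these endgames would carry over to linear programs with bounded variables.

Three questions remain. The method of Section 4.3 stores $\mathcal O(\epsilon^{-1/2})$ vectors and solves an auxiliary fixed-point problem in each step, and we do not know whether its rate is attainable with the memory and iteration cost of **iterated**. We also do not know whether the rare hand in Theorem 3(ii) is necessary. Finally, our constructions use two private cards. The Rhode Island Hold'em instances tested in [6] have one, and their conditioning as the deck grows is not settled here.
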